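# Geometric Regularity and Mean-Field Form in Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Poggio, Chuang and Ziyin showed that a Lipschitz, permutation-equivariant learning rule preserves the topology of the neuron cloud when the step size is below a critical value $1/K$. We ask whether a smooth rule can nevertheless crumple the cloud at the scale of the spacing between neurons, and prove that it cannot. Every $C^k$ equivariant rule on $n$ neurons in $\mathbb R^D$ has the exact mean-field form $U_i(X)=V(x_i,X)$, with $V$ symmetric in $X$ and jointly $C^k$. The $k$-th derivatives of $V$ exceed those of $U$ by a factor of at most $C_k\min\{\sqrt D,1+\log n\}^k$, whereas the known representation can lose a factor $2^n$. For $k\ge3$, a power of $D$ is unavoidable in any width-free bound. Below the same critical value $1/K$, each step extends to a $C^k$ diffeomorphism of $\mathbb R^D$ with bounds independent of the width. For gradient descent, however, the field cannot always be chosen to be a gradient with such bounds: a loop of neurons obstructs it.

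## 1 Introduction

A layer of a neural network is a cloud of $n$ points in $\mathbb R^D$, one for each neuron, and training is a motion of this cloud. Mean-field theories describe the motion by a single velocity field that carries all the neurons (Mei et al., 2019). This field is normally read off from a formula for the network, so each architecture and optimizer needs its own treatment.

Yang et al. (2025) proposed to argue from symmetry alone. By exchanging two neurons, they showed that a $K$-Lipschitz equivariant rule $U$ satisfies
$$|U_i(X)-U_j(X)|\le K|x_i-x_j|. \tag{1}$$
A step of size $\eta<1/K$ is therefore a homeomorphism of the cloud, and they suggest that an architecture-free mean-field theory might follow. But (1) is a first-order statement. It allows a straight row of neurons to become a zigzag whose curvature grows with the width. Their result on differentiability needs a further hypothesis and a cloud that is an open set, so it does not cover finite networks.

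We ask: **does a smooth equivariant rule move the neurons along an equally smooth velocity field, uniformly in the width?**

The two kinds of smoothness are different. Smoothness of the rule compares the updates of one neuron in different configurations. Smoothness of the field compares the updates of different neurons in one configuration. An exchange links the two at first order. At second order the same argument would need three collinear permutations of $X$, and all permutations of $X$ lie on a sphere.

The answer is nonetheless yes. We prove the following.

1. Every $C^k$ equivariant rule is a $C^k$ mean-field rule. The derivative bounds can be made independent of the width, or independent of the dimension and polylogarithmic in the width.
2. For $k\ge3$, they cannot be independent of both.
3. For $\eta<1/K$, each step is the restriction of an ambient $C^k$ diffeomorphism with width-free bounds. Its bi-Lipschitz constants are arbitrarily close to $1\pm\eta K$.
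4. For $k\ge2$, the analogous statement for potentials is false. The update of a symmetric loss need not come from any single-neuron potential with width-free bounds.

The main idea is to measure the field at a point by merging neurons there. Any $k+1$ nearby neurons give the same answer to order $k$, so the rest of the layer never has to move.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the general results, Section 5 specializes them to two optimizers, and Section 6 lists what remains open. Proofs are in Appendix A.

## 2 Background

**Equivariance and Lipschitz Fields.** Inequality (1) has counterparts for infinitely many particles. A Lipschitz Wasserstein gradient is Lipschitz in the space variable (Carmona and Delarue, 2018, Chapter 5). More generally, an equivariant Lipschitz map of square-integrable random variables acts through a Lipschitz field (Cavagnari et al., 2023). These results are also of first order.

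**Representations of Symmetric Maps.** A symmetric function can be written as a function of sums over the neurons (Zaheer et al., 2017), but regularity is lost (Chen et al., 2022). For $D=1$, one needs $nk$ derivatives to obtain a $C^k$ function of the power sums (Barbançon, 2019). The compression theory of Wang et al. (2025) takes a regular, width-independent representation as an assumption.

The closest result to ours is due to Germain et al. (2021, Section 2). At fixed $n$, they obtain the form $V(x_i,X)$ from an alternating sum, which is essentially the case $B=I$ of formula (2) below. This sum preserves differentiability, but its derivatives can be of order $2^n$. What is new here is the locality of such sums and the uniform bounds that follow from it.

**Smooth Extension.** Our gluing follows the pattern of Whitney (1934); see Chang (2017) and Kratsios and Zimmermann (2026) for quantitative versions. Those theorems start from compatible Taylor polynomials, whereas we are given only one update per neuron. Our weights adapt inverse-distance weights (Shepard, 1968; Dell'Accio et al., 2016) and the use of random partitions (Lee and Naor, 2005).

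One could also combine the formula of Germain et al. with the finiteness principle of Fefferman (2005). This would give a $C^{k-1,1}$ field for one frozen configuration, with no regularity in $X$ and no useful dependence on $D$. We do not use that route.

## 3 Preliminaries

**Notations.** Fix $k\ge1$ and put $q=k+1$. The letters $C,c$ denote positive constants that depend only on $k$. Let $I=\{1,\dots,n\}$, and let $\Omega\subseteq\mathbb R^D$ be open and convex. A configuration is $X=(x_i)_{i\in I}\in\Omega^n$, with $\|X\|^2=\sum_i|x_i|^2$. For $A\subseteq I$, we write $X^{A\to y}$ for the configuration in which all neurons of $A$ have been moved to $y$.

Let $F$ be a function of several arguments in $\mathbb R^D$. A *unit derivative* differentiates one argument in a unit direction, and $\partial^j$ denotes any composition of $j$ unit derivatives. Put
$$[F]_j=\sup|\partial^jF|,$$
with the supremum over all points and all such compositions. This is at most the supremum of the Euclidean operator norm of $D^jF$, with equality when $F$ has one argument.

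**Problem Setting.** One training step is $x_i\mapsto x_i+\eta U_i(X)$, where $U_i:\Omega^n\to\mathbb R^D$. The time, the mini-batch and the other layers are absorbed into $U$. We put $[U]_j=\max_i[U_i]_j$ and consider three properties.

- **(P0) No splitting.** If $x_i=x_j$, then $U_i(X)=U_j(X)$.
- **(P1) Equivariance.** $U(PX)=PU(X)$ for every permutation $P$ of the neurons.
- **(P2-$K$) Continuity.** $\|U(X)-U(Y)\|\le K\|X-Y\|$.

P1 and P2-$K$ are the hypotheses of Yang et al. (2025). Comparing $X$ with the configuration in which $i$ and $j$ are exchanged shows that P1 implies P0, and that P1 and P2-$K$ imply (1). These are their Lemmas 1 and 4.

## 4 Geometric Properties of Learning

Assume that $U$ is $C^k$ and satisfies P0. Neurons merged at $y$ then share one update, which we denote by $u_A(y,X)=U_a(X^{A\to y})$ for any $a\in A$. For a nonempty $B\subseteq I$, define the *merger field*
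$$v_B(y,X)=\sum_{\emptyset\ne A\subseteq B}(-1)^{|A|-1}u_A(y,X). \tag{2}$$

**Lemma 1 (Interpolation).** *If $i\in B$, then $v_B(x_i,X)=U_i(X)$. If $|B|\le q$, then $[v_B]_j\le C[U]_j$ for $0\le j\le k$.*

The field $v_I$ reproduces every update, but it has no uniform bound. For $D=1$ and $U_i=\prod_l\cos x_l$, we have $[U]_j\le1$ for all $j$, while $v_I(y,0)=1-(1-\cos y)^n$. The next lemma lets us work with small sets instead.

**Lemma 2 (Locality).** *Let $|B|=|B'|=q$. At every point where $x_b=y$ for all $b\in B\cup B'$, all derivatives of $v_B-v_{B'}$ of orders $0,\dots,k$ vanish. At any point, with $R=\max_{b\in B\cup B'}|x_b-y|$,*
$$|\partial^j(v_B-v_{B'})|\le C[U]_\ell R^{\ell-j}\qquad(0\le j\le\ell\le k). \tag{3}$$

This already extends (1) to every order, with a constant that depends on neither $n$ nor $D$.

**Corollary 1.** *For every $X$ and every ball of radius $\delta$, there is a polynomial map $Q$ of degree less than $k$ such that $|U_i(X)-Q(x_i)|\le C[U]_k\delta^k$ for all neurons in the ball.*

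For example, three neurons spaced $h$ apart on a line satisfy $|U_1-2U_2+U_3|\le C[U]_2h^2$. Inequality (1) gives only $2Kh$.

### 4.1 Mean-Field Form

Put $\kappa=\min\{\sqrt D,\,1+\log n\}$.

**Theorem 1 (Main).** *Let $U$ be $C^k$ and satisfy P0. There is a $C^k$ map $V:\Omega\times\Omega^n\to\mathbb R^D$, depending linearly on $U$, such that*

1. *$U_i(X)=V(x_i,X)$ for all $i$ and $X$;*
2. *$[V]_\ell\le C\kappa^\ell[U]_\ell$ for $0\le\ell\le k$;*
3. *if $U$ satisfies P1, then $V(y,PX)=V(y,X)$ for every permutation $P$.*

Conversely, any $C^k$ map $V$ defines by (i) a rule that satisfies P0 and $[U]_\ell\le2^\ell[V]_\ell$. So the smooth rules that never split neurons are exactly those that sample a smooth field.

Under P1, the field depends on $X$ only through the empirical measure $\mu=\frac1n\sum_i\delta_{x_i}$. Training therefore obeys the transport equation
$$\mu^{(t+1)}=\big(\mathrm{id}+\eta V^{(t)}(\cdot,\mu^{(t)})\big)_\#\,\mu^{(t)}$$
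exactly, at every width and step size, with a field whose regularity does not deteriorate as $n$ grows. Since $\kappa\le\sqrt D$, the result also passes to infinite index sets.

**Corollary 2.** *Let $I$ be any set, let $U$ satisfy P0, and fix $X\in\Omega^I$. Suppose that for every finite $J\subseteq I$, the rule on $J$ obtained by freezing the other neurons at $X$ is $C^k$, with $[\,\cdot\,]_k\le M$. Then $U_i(X)=v(x_i)$ for all $i$, for some $v\in C^{k-1}(\Omega;\mathbb R^D)$ with $\operatorname{Lip}(D^{k-1}v)\le CD^{k/2}M$.*

With $k=2$, this shows that a bound on second derivatives can replace the special hypothesis P3 in Theorem 1(iv) of Yang et al. (2025).

At first order, (1) and Kirszbraun's theorem give a $K$-Lipschitz field for each $X$, whatever the dimension. Corollary 1 is dimension-free as well. One might therefore hope to remove $\kappa$ from Theorem 1, but this fails even for a single configuration.

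**Theorem 2.** *Let $k\ge3$ and let $D$ be sufficiently large. There are a width $n$ with $cD\le\log n\le CD$, a smooth equivariant rule $U$ on $(\mathbb R^D)^n$ with $0<[U]_k<\infty$, and a configuration $X$, such that every $C^k$ field with $v(x_i)=U_i(X)$ for all $i$ satisfies*
$$[v]_k\ge c\,\frac{D^{1/2-1/k}}{\sqrt{\log D}}\,[U]_k .$$

### 4.2 Geometric Invariance

Theorem 1 controls the Lipschitz constant of the field only up to a factor $C\kappa$. Used directly, it would give invertibility only for $\eta<c/(\kappa K)$. A modified field reaches the full range.

**Theorem 3.** *Let $k\ge2$ and $\varepsilon>0$. Let $U$ be $C^k$ and satisfy P1 and P2-$K$, with $[U]_j\le M$ for $2\le j\le k$. Suppose that $\Omega$ contains the unit ball about each neuron of $X$. Then there is $v\in C^k(\mathbb R^D;\mathbb R^D)$ with*
$$v(x_i)=U_i(X),\qquad [v]_1\le K+\varepsilon,\qquad [v]_j\le C(k,D,K,M,\varepsilon)\quad(2\le j\le k).$$
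*If $\eta(K+\varepsilon)<1$, the training step is the restriction of the $C^k$ diffeomorphism $\mathrm{id}+\eta v$. This map is isotopic to the identity and has bi-Lipschitz bounds $1\pm\eta(K+\varepsilon)$.*

The threshold is optimal, since $U_i=-Kx_i$ collapses the cloud at $\eta=1/K$.

Composing $T$ such steps gives $x_i^{(T)}=\Phi(x_i^{(0)})$, where the derivatives of $\Phi$ and $\Phi^{-1}$ of orders $1,\dots,k$ are bounded independently of $n$. Suppose the neurons start on a compact $C^k$ submanifold, as in the experiments of Yang et al. (2025). They then end on an ambiently isotopic submanifold whose curvature is bounded independently of the number of neurons sampled.

## 5 Examples: Gradient Descent and Adam

### 5.1 Gradient Descent

If $L$ is a symmetric $C^{k+1}$ loss, then $U=-\nabla L$ satisfies P1 and $[U]_k\le[L]_{k+1}$. When $L$ is an explicit function of sums over the neurons, a field can be read off directly. It has the form $-\nabla\Psi$ for a single-neuron potential $\Psi$, which is why mean-field training is usually described as a Wasserstein gradient flow.

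Theorem 1 shows that a uniformly smooth field follows from symmetry alone. A uniformly smooth potential does not, even under stronger bounds on the loss.

**Proposition 1.** *Let $k\ge2$ and $n>k$, and let $X$ consist of $n$ equally spaced points on the unit circle in $\mathbb R^2$. There is a smooth symmetric loss $L$, whose derivatives of orders $1,\dots,k+1$ have Euclidean operator norm at most $C$, such that every $\Psi\in C^{k+1}(\mathbb R^2)$ with $\nabla\Psi(x_i)=\nabla_iL(X)$ for all $i$ satisfies*
$$[\Psi]_{k+1}\ge c\,n^{(k-1)/2}.$$

This loss pushes all the neurons slightly around the circle. A potential must cancel the circulation in the gaps between neurons, which forces it to oscillate.

### 5.2 Adam

Yang et al. (2025, Proposition 3) show that Adam satisfies P1 when each neuron is stored together with its two moment estimates. For a $C^{k+1}$ loss, this rule is $C^k$ on the convex set where the second-moment coordinates are positive. Theorem 1 applies on any open convex subset of that set. The field then acts on the enlarged state, and its bounds may grow as the second moments approach zero.

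## 6 Discussion

**Topology and Geometry.** Smoothness of the motion and invertibility of the motion have different sources. The first follows from the no-splitting property and holds at every step size. Only the second needs $\eta<1/K$. Above the critical point the cloud may fold and neurons may merge, but an exact transport equation with a smooth field still holds.

**Limitations.** Our bounds are uniform in the width when the bounds on the rule are. They require a smooth rule, which excludes ReLU networks without smoothing. The bounds for a whole run grow with the number of steps, so they do not exclude singular limits at infinite time.

**Open Questions.** For $k\ge3$, Theorems 1 and 2 place the best exponent of $D$ between $1/2-1/k$ and $k/2$. We have not determined it. We also do not know whether any dependence on $D$ is needed when $[U]_k$ is replaced by the larger Euclidean operator norm of $D^kU$.

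## References

- G. Barbançon (2019). Finite reflection groups: invariant functions and functions of the invariants in finite class of differentiability. arXiv:1906.06494.
- R. Carmona and F. Delarue (2018). *Probabilistic Theory of Mean Field Games with Applications I*. Springer.
- G. Cavagnari, G. Savaré and G. E. Sodini (2023). Extension of monotone operators and Lipschitz maps invariant for a group of isometries. arXiv:2305.04678.
- A. Chang (2017). The Whitney extension theorem in high dimensions. *Rev. Mat. Iberoam.* 33.
- C. Chen, Z. Chen and J. Lu (2022). Representation theorem for multivariable totally symmetric functions. arXiv:2211.15958.
- F. Dell'Accio, F. Di Tommaso and K. Hormann (2016). On the approximation order of triangular Shepard interpolation. *IMA J. Numer. Anal.* 36.
- C. Fefferman (2005). A sharp form of Whitney's extension theorem. *Ann. of Math.* 161.
- M. Germain, M. Laurière, H. Pham and X. Warin (2021). DeepSets and their derivative networks for solving symmetric PDEs. arXiv:2103.00838.
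- M. D. Kirszbraun (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22.
- A. Kratsios and P. Zimmermann (2026). A computationally-efficient closed-form $C^{s,1}$-extension formula. arXiv:2610.12239.
- J. R. Lee and A. Naor (2005). Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160.
- S. Mei, T. Misiakiewicz and A. Montanari (2019). Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. arXiv:1902.06015.
- D. Shepard (1968). A two-dimensional interpolation function for irregularly-spaced data. *Proc. ACM National Conference*.
- H.-Y. Wang, D. Luo, T. Poggio, I. L. Chuang and L. Ziyin (2025). A universal compression theory for lottery ticket hypothesis and neural scaling laws. arXiv:2510.00504.
- J. C. Wells (1973). Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* 8.
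- H. Whitney (1934). Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* 36.
- Y. Yang, T. Poggio, I. Chuang and L. Ziyin (2025). Topological invariance and breakdown in learning. arXiv:2510.02670.
- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola (2017). Deep sets. *NeurIPS* 30.

## A Proofs of Theoretical Results

We write $Z=(y,X)$. We fix a bump function $\beta(u)\in[0,1]$ that is a smooth function of $|u|^2$, equals $1$ for $|u|\le1/2$, and vanishes for $|u|\ge1$. On every Hilbert space, $[\beta]_j\le C$ for $j\le k$.

### A.1 Proof of Lemma 1

Let $y=x_i$. For nonempty $A\subseteq B\setminus\{i\}$, we have $X^{A\to y}=X^{A\cup\{i\}\to y}$, so the terms of $A$ and $A\cup\{i\}$ in (2) cancel. The remaining term is $u_{\{i\}}=U_i(X)$.

A unit derivative of $u_A$ is a sum of at most $|A|$ unit derivatives of $U_a$. Hence $[v_B]_j\le2^qq^j[U]_j$ when $|B|\le q$. ∎

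### A.2 Proof of Lemma 2

For $a\notin B$, formula (2) gives
$$v_{B\cup\{a\}}-v_B=\sum_{A\subseteq B}(-1)^{|A|}\,U_a\Big(X^{\{a\}\to y}+\sum_{b\in A}h_b\Big),$$
where $h_b$ displaces neuron $b$ by $y-x_b$. The right side is a $(k+1)$-fold difference of $U_a$. It vanishes if $U_a$ is replaced by a polynomial of degree at most $k$.

Let $Z^*=(y^*,X^*)$ satisfy $x_b^*=y^*$ for all $b\in B\cup\{a\}$. As $Z\to Z^*$, every configuration in the sum is within $O(\|Z-Z^*\|)$ of $X^*$. Subtracting the degree-$k$ Taylor polynomial of $U_a$ at $X^*$ shows that the sum is $o(\|Z-Z^*\|^k)$. Since the sum is $C^k$, its derivatives through order $k$ vanish at $Z^*$.

If $B$ and $B'$ differ by one exchange, apply this to $v_{B\cup B'}-v_B$ and to $v_{B\cup B'}-v_{B'}$. In general, pass from $B$ to $B'$ by successive exchanges inside $B\cup B'$. This proves the first claim.

For arbitrary $Z$, put $Z^*=(y,X^{B\cup B'\to y})$. The points $Z$ and $Z^*$ differ in at most $2q$ arguments, each by at most $R$. Taylor's theorem on the segment between them gives
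$$|\partial^j(v_B-v_{B'})(Z)|\le(2qR)^{\ell-j}\sup_{[Z^*,Z]}|\partial^\ell(v_B-v_{B'})|, \tag{4}$$
where the supremum is also over $\partial^\ell$. Lemma 1 now gives (3). ∎

### A.3 Proof of Theorem 1

If $n\le q$, take $V=v_I$. Assume from now on that $n>q$.

Put $r_a=|x_a-y|$ and $R_B=\max_{b\in B}r_b$. Let $\rho(Z)$ be the $(q+1)$-th smallest of the $r_a$. The set $\Sigma=\{\rho=0\}$ is a finite union of proper linear subspaces. Below, $B$ ranges over the $q$-element subsets of $I$. We first show that $q$ nearby neurons can be selected smoothly.

**Lemma 3 (Selection).** *For each $\lambda\in\{\sqrt D,\,1+\log n\}$, there are smooth functions $\pi_B\ge0$ on the complement of $\Sigma$, with $\sum_B\pi_B=1$, such that*

*(a) $\pi_B=0$ whenever $r_a=0$ for some $a\notin B$;*

*(b) $\sum_B|\partial^j\pi_B|\,(1+R_B/\rho)^{k+1}\le C(\lambda/\rho)^j$ for $0\le j\le k$.*

*For $\lambda=\sqrt D$, they also satisfy*

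*(c) if $\pi_B\ne0$, then $R_B\le2\rho$ and $B$ contains every $a$ with $r_a<\rho/5$.*

*Proof for $\lambda=\sqrt D$.* Consider the ball of radius $1/q$ about the origin in $\mathbb R^D$. Let $\varphi$ be the convolution of $k$ copies of its uniform density and one smooth probability density supported in it.

A unit derivative of the uniform density is a measure of total variation $2q\,\omega_{D-1}/\omega_D\le C\sqrt D$, where $\omega_D$ is the volume of the unit ball. Placing each derivative on a different factor gives $\|\partial^j\varphi\|_{L^1}\le CD^{j/2}$ for $j\le k$. The density $\varphi$ is smooth and supported in the unit ball.

Let $\xi=(\xi_0,\dots,\xi_n)$ have independent entries with density $\varphi$, and put $\mathcal M_sF(Z)=\mathbb E\,F(Z+s\xi)$. If $F$ is measurable and locally bounded, with values in a finite-dimensional normed space, then $\mathcal M_sF$ is smooth. Differentiating the product density gives
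$$\|\partial^j\mathcal M_sF(Z)\|\le C(\sqrt D/s)^j\sup_\xi\|F(Z+s\xi)-F(Z)\|\qquad(1\le j\le k). \tag{5}$$
The perturbation $s\xi$ changes each $r_a$, and hence $\rho$, by at most $2s$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[8,22]$ and is supported in $[7,23]$. For $s\in2^{\mathbb Z}$, put $\theta_s=\chi(\mathcal M_s\rho/s)$. Then $\theta_s=1$ where $10s\le\rho\le20s$, and $\theta_s$ is supported where $5s\le\rho\le25s$. Off $\Sigma$, at most three scales are therefore active, and $\sum_s\theta_s\ge1$. By (5), the normalized functions $\bar\theta_s=\theta_s/\sum_{s'}\theta_{s'}$ satisfy $|\partial^j\bar\theta_s|\le C(\sqrt D/\rho)^j$.

Let $N_B(Z)$ be the indicator that $B$ consists of the $q$ neurons nearest to $y$, with ties broken by index. Define
$$\pi_B=\sum_s\bar\theta_s\,\mathcal M_sN_B .$$
Applying (5) to the vector $(N_B)_B$ with the $\ell^1$ norm gives $\sum_B|\partial^j\pi_B|\le C(\sqrt D/\rho)^j$.

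Every active scale has $s\le\rho/5$. A set selected after perturbation thus has $R_B\le\rho+4s\le2\rho$. If $r_a<\rho/5$, then $r_a+2s<\rho-2s$, so $a$ is always selected. This proves (c), and (a) and (b) follow.

*Proof for $\lambda=1+\log n$.* Let $p$ be the least even integer with $p\ge\max\{2k+1,\log(1+qn)\}$, so that $p\le C\lambda$. Define
$$\pi_B=\frac{\prod_{a\notin B}r_a^p}{\sum_{B'}\prod_{a\notin B'}r_a^p}.$$
The numerators are polynomials, and the denominator is positive off $\Sigma$. Property (a) is clear. By continuity, it suffices to prove (b) at a point where all $r_a>0$.

At such a point, let $B_0$ be a set of $q$ nearest neurons. Put
$$m_B=\min_{a\notin B}r_a\le\rho,\qquad\Lambda_B=\max\{R_B,\rho\}/m_B\ge1.$$
We have $\Lambda_{B_0}=1$. For $B\ne B_0$, we have $R_B\ge\rho$. Exchanging the farthest member of $B$ for the nearest non-member then produces a set $B'$ with $\pi_{B'}=\pi_B\Lambda_B^p$. Each $B'$ arises from at most $qn$ sets $B$, so $\sum_B\pi_B\Lambda_B^p\le1+qn\le e^p$. By Jensen's inequality,
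$$\sum_B\pi_B\Lambda_B^t\le e^t\qquad(0\le t\le2k+1). \tag{6}$$

Keep $B_0$ fixed. Near the chosen point, write $\pi_B=w_B/W$, where
$$w_B=\prod_{a\in B_0\setminus B}r_a^{p}\prod_{b\in B\setminus B_0}r_b^{-p},\qquad W=\sum_Bw_B.$$
There are at most $2q$ factors, and every distance in them is at least $m_B\ge\rho/\Lambda_B$. Since $|\partial^jr_a^{\pm p}|\le C(p/r_a)^jr_a^{\pm p}$, we obtain $|\partial^jw_B|\le C(p\Lambda_B/\rho)^jw_B$.

By (6), $|\partial^jW|\le C(p/\rho)^jW$. The quotient rule then gives $|\partial^j\pi_B|\le C(p\Lambda_B/\rho)^j\pi_B$. Finally, $1+R_B/\rho\le2\Lambda_B$, so (b) follows from (6). ∎

**Gluing.** Take the weights with $\lambda=\kappa$, and define $V=\sum_B\pi_Bv_B$ on $\Omega^{n+1}\setminus\Sigma$. If $y=x_i$, then by (a) only sets containing $i$ contribute. Lemma 1 gives (i) off $\Sigma$.

Fix $Z\notin\Sigma$, and let $B_0$ be a set of $q$ nearest neurons at $Z$, so that $R_{B_0}\le\rho$. We have
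$$V-v_{B_0}=\sum_B\pi_B(v_B-v_{B_0}). \tag{7}$$
Apply $\partial^\ell$ and use the Leibniz rule. By (3) and (b), the terms in which $j$ derivatives fall on the weights contribute at most
$$C[U]_\ell\sum_B|\partial^j\pi_B|(\rho+R_B)^j\le C\kappa^j[U]_\ell. \tag{8}$$
Together with Lemma 1, this proves (ii) off $\Sigma$.

**Extension across $\Sigma$.** Let $Z\to Z^0\in\Sigma\cap\Omega^{n+1}$ with $Z\notin\Sigma$, and put $J=\{a:x_a^0=y^0\}$. Then $\rho\to0$, and eventually $B_0\subseteq J$. We split (7) into two parts.

If $B\subseteq J$, the segment in (4) for the pair $B,B_0$ shrinks to $Z^0$. The supremum in (4) tends to zero by Lemma 2. For these sets, (8) therefore holds with $o(1)$ in place of $[U]_\ell$.

If $B\not\subseteq J$, then $R_B$ stays bounded below. By (b), $\partial^j\pi_B=O(\rho^{k+1-j})\to0$ for $j\le k$. The derivatives of $v_B-v_{B_0}$ stay bounded near $Z^0$.

Hence $\partial^\ell V(Z)-\partial^\ell v_{B_0}(Z)\to0$ for $\ell\le k$. By Lemma 2, $\partial^\ell v_{B_0}(Z^0)$ is the same for all $B_0\subseteq J$. So $V$ and its derivatives through order $k$ extend continuously to $\Omega^{n+1}$.

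A segment with an endpoint outside $\Sigma$ meets $\Sigma$ in finitely many points. The fundamental theorem of calculus therefore holds for the extended derivatives on such segments, and by continuity on all segments. Thus the extension is $C^k$, and (ii) holds everywhere. Configurations of distinct neurons are dense and have $(x_i,X)\notin\Sigma$, so (i) also holds everywhere.

**Symmetry.** Under P1, we have $V(x_i,PX)=U_i(X)$ for every permutation $P$, so averaging over $P$ would preserve (i) and (ii). In fact no averaging is needed. Both families of weights commute with relabeling the neurons, since ties have probability zero in the first construction. Under P1 the fields $v_B$ do so as well, which gives (iii). The weights do not depend on $U$, so $V$ is linear in $U$. ∎

### A.4 Proofs of Corollaries 1 and 2

**Corollary 1.** We may assume that the ball contains a neuron. Let $B$ consist of $q$ neurons in the ball, or of all of them if there are fewer. Then $v_B(x_i,X)=U_i(X)$ for $i\in B$.

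For any other neuron $i$ in the ball, exchange a member of $B$ for $i$ to obtain $B'$. Lemma 1 and (3) give $|v_B(x_i,X)-U_i(X)|\le C[U]_k\delta^k$. Take $Q$ to be the degree-$(k-1)$ Taylor polynomial of $v_B(\cdot,X)$ at a neuron of $B$. ∎

**Corollary 2.** Consider the finite-dimensional space of polynomial maps of degree less than $k$. Let $\mathcal P_0$ be the subspace of those that vanish at every $x_i$, and let $\mathcal P_1$ be a complement. There is a finite $J_0\subseteq I$ such that $\max_{j\in J_0}|Q(x_j)|$ is a norm on $\mathcal P_1$.

Fix $y_0\in\Omega$. For finite $J\supseteq J_0$, let $\mathcal K_J$ be the set of fields $v\in C^{k-1}$ that satisfy the stated Lipschitz bound, reproduce the updates on $J$, and have their degree-$(k-1)$ Taylor polynomial at $y_0$ in $\mathcal P_1$. This set is nonempty: apply Theorem 1 on $J$ and subtract an element of $\mathcal P_0$.

By Taylor's theorem, these polynomials are uniformly bounded on the neurons of $J_0$, and hence bounded in $\mathcal P_1$. By Arzelà–Ascoli, $\mathcal K_J$ is compact in $C^{k-1}_{\rm loc}(\Omega)$. Since $\mathcal K_J\cap\mathcal K_{J'}=\mathcal K_{J\cup J'}$, the intersection of all the $\mathcal K_J$ is nonempty. ∎

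### A.5 Proof of Theorem 2

We build two sets of neurons that a smooth field separates only at great cost, and then a rule that separates them more cheaply. The first step is in the spirit of the non-separable sets of Wells (1973) and uses Lindeberg's replacement argument.

**The configuration.** The unit sphere of $\mathbb R^m$ contains exponentially many vectors with pairwise inner products at most $1/2$. Choose $d=\lfloor cD\rfloor$, with $c$ small enough that $\mathbb R^{D-d}$ contains $(k+1)^d$ such vectors. Put $s=d^{1/k-1/2}$.

For $\alpha\in\{0,1\}$, let
$$E_\alpha=\{j/\sqrt d:\ 0\le j\le k,\ j\equiv\alpha \bmod 2\}^d\subset\mathbb R^d .$$
Assign to each $x\in E_0\cup E_1$ a different unit vector $e_x$ from the family above, and put
$$S_\alpha=\{(x,\,jse_x):x\in E_\alpha,\ 1\le j\le k\},\qquad S=S_0\cup S_1.$$
Distinct points of $S$ are at distance at least $s$, and $\operatorname{dist}(S_0,S_1)\ge1$. Let $X$ enumerate $S$. Then $cD\le\log n\le CD$.

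**Every separating function is rough.** Let $f$ be a scalar $C^k$ function with $f=\alpha$ on $S_\alpha$, and put $\Gamma=[f]_k$. Taking the $k$-th difference along the points $(x,jse_x)$, $0\le j\le k$, gives
$$|f(x,0)-\alpha|\le\Gamma s^k\qquad(x\in E_\alpha).$$

Let $\nu_\alpha$ be the probability measure with mass $2^{1-k}\binom kj$ at $j/\sqrt d$ for each $j\equiv\alpha \bmod 2$. Integration against $\nu_0-\nu_1$ is $\pm2^{1-k}$ times a $k$-th difference of step $d^{-1/2}$. Replacing one coordinate at a time gives
$$\Big|\int f(x,0)\,d\nu_0^{\otimes d}-\int f(x,0)\,d\nu_1^{\otimes d}\Big|\le d\cdot\Gamma d^{-k/2}=\Gamma s^k .$$
Since $\nu_\alpha^{\otimes d}$ is supported on $E_\alpha$, we conclude that
$$\Gamma\ge s^{-k}/3. \tag{9}$$

**The rule.** Put $\sigma^{-2}=36\log(1/s)$, so that $s\le\sigma\le1$ for large $D$. Define
$$\psi(y)=\big(\beta(6(y-z)/s)\big)_{z\in S},\qquad\gamma(y)=y-\sum_{z\in S}(y-z)\,\beta(3(y-z)/s).$$
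The map $\gamma$ sends the ball of radius $s/6$ about $z\in S$ to $z$. It is the identity at distance at least $s/3$ from $S$. In each formula the bumps have disjoint supports, so $[s\psi]_j$ and $[\gamma]_j$ are at most $Cs^{1-j}$ for $1\le j\le k$.

Let $g$ be a standard Gaussian vector in $\mathbb R^D$. Regard $\phi(y)=e^{\mathrm i\langle g,y\rangle/\sigma}$ as a unit vector in the real Hilbert space of square-integrable complex random variables. Then
$$\langle\phi(y),\phi(y')\rangle=e^{-|y-y'|^2/(2\sigma^2)},\qquad[\phi]_j\le C\sigma^{-j}.$$

Put $\Xi=(s\psi,\ \phi\circ\gamma)$. For $Y\in(\mathbb R^D)^n$, define
$$G(Y)=\sum_l\Xi(y_l)-\sum_{z\in S}\Xi(z),\qquad\Theta(Y)=\beta(2G(Y)).$$
The function $\Theta$ is symmetric, and $\Theta(X)=1$. By the chain rule, $[G]_j\le[\Xi]_j\le C(s/\sigma)s^{-j}$ for $1\le j\le k$. Since $s/\sigma\le1$, it follows that
$$[\Theta]_k\le C(s/\sigma)s^{-k}. \tag{10}$$

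We claim that if $\|G(Y)\|\le1/2$, then every $y_l$ is at distance less than $1/3$ from $S$. Call $z\in S$ *empty* if no neuron lies within $s/6$ of it. Each empty site gives a coordinate $-s$ in the first component of $G$, so there are at most $1/(4s^2)$ empty sites.

Suppose that $\operatorname{dist}(y_l,S)\ge1/3$, and take the inner product of the second component of $G$ with $\phi(y_l)$. The term of each nonempty site cancels against one neuron that $\gamma$ sends to it. Neuron $l$ contributes $1$, and the other remaining neurons contribute nonnegative amounts. Each empty site contributes at least $-e^{-1/(18\sigma^2)}=-s^2$. The total is at least $3/4$, which contradicts $\|G\|\le1/2$ and proves the claim.

Fix a unit vector $e\in\mathbb R^D$ and define
$$U_i(Y)=\Theta(Y)\,\mathbf 1\{\operatorname{dist}(y_i,S_1)<1/2\}\,e .$$
On the support of $\Theta$, the claim shows that $\operatorname{dist}(y_i,S_1)$ is below $1/3$ or above $2/3$. The indicator is thus locally constant near that support. So $U$ is smooth and equivariant, with $[U]_k\le[\Theta]_k$. It is bounded and nonconstant, so $[U]_k>0$.

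If $v(x_i)=U_i(X)$ for all $i$, then $f=\langle v,e\rangle$ equals $\alpha$ on $S_\alpha$. By (9) and (10),
$$[v]_k\ge c\,(\sigma/s)[U]_k\ge c\,D^{1/2-1/k}(\log D)^{-1/2}[U]_k .\qquad∎$$

### A.6 Proof of Theorem 3

We may assume $\varepsilon\le1$, and it suffices to obtain the bound $K+3\varepsilon$. We may also assume that the neurons are distinct, by keeping one at each occupied position and freezing the others.

The configuration $X$ is fixed and is omitted from the notation where possible. Let $N(t)$ be the union of the open balls of radius $t$ about the neurons. A *uniform* bound is one that depends only on $k,D,K,M,\varepsilon$.

**Merger fields of tight groups.** For $1\le|A|\le q$, we claim that
$$\|D_yv_A(y,X)\|\le K+CMR_A. \tag{11}$$
For $|A|=1$, this follows from P2-$K$. Otherwise, choose distinct $a,b\in A$ and a unit vector $e$. Let $X_t$ be $X^{A\to y}$ with neuron $a$ moved to $y+te$. Lemma 1 and (1) give
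$$|v_A(y+te,X_t)-v_A(y,X_t)|=|U_a(X_t)-U_b(X_t)|\le K|t|.$$
Since $v_A$ is $C^1$, letting $t\to0$ gives $\|D_yv_A(y,X^{A\to y})\|\le K$. Returning to $X$ changes this derivative by at most $qR_A[v_A]_2$, which proves (11).

**A field near the neurons.** Choose $\delta\le1$ so that $CM\delta\le\varepsilon$ in (11), and put $\beta_a(y)=\beta((y-x_a)/\delta)$. Take the weights of Lemma 3 with $\lambda=\sqrt D$. If $n\le q$, use instead the single weight $\pi_I=1$ and set $\rho=\infty$. On $N(\delta/20)$, define
$$\tilde\pi_A=\sum_{B\supseteq A}\pi_B\prod_{a\in A}\beta_a\prod_{b\in B\setminus A}(1-\beta_b),\qquad w=\sum_{A\ne\emptyset}\tilde\pi_Av_A .$$
The weights $\tilde\pi_A$, including $\tilde\pi_\emptyset$, are nonnegative and sum to one. On the support of $\tilde\pi_A$ with $A\ne\emptyset$, we have $R_A\le\delta$. We bound the derivatives of $w$ in two cases.

Where $\rho<\delta/4$, property (c) shows that $\beta_b=1$ for every member of every selected set. So $w=\sum_B\pi_Bv_B$ there, and (8) bounds its derivatives of orders $1,\dots,k$ uniformly.

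Where $\rho\ge\delta/4$, a nearest neuron $i$ has $r_i<\rho/5$ and $\beta_i=1$. It belongs to every selected set by (c), so $\tilde\pi_\emptyset=0$. By (b), the sums $\sum_A|\partial^j\tilde\pi_A|$ are uniformly bounded. On the support of $\tilde\pi_A$, for any $a\in A$,
$$|v_A(y)-U_i(X)|\le|v_A(y)-v_A(x_a)|+|U_a(X)-U_i(X)|\le CK\delta.$$
The Leibniz rule applied to $w-U_i(X)=\sum_A\tilde\pi_A(v_A-U_i(X))$ again gives uniform bounds.

In particular, $\tilde\pi_\emptyset=0$ throughout $N(\delta/20)$. Let $H\ge1$ be a uniform bound for the derivatives of $w$ of orders $1,\dots,k$ there.

At $y=x_i$, the weights with $i\notin A$ vanish. Their gradients vanish too, because the weights are nonnegative. All the other $v_A$ equal $U_i(X)$ at this point, and $\sum_A\nabla\tilde\pi_A=0$. By (11),
$$w(x_i)=U_i(X),\qquad\|Dw(x_i)\|=\Big\|\sum_A\tilde\pi_A(x_i)\,Dv_A(x_i)\Big\|\le K+\varepsilon .$$

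**Extension to the whole space.** Put $h=\min\{\delta/50,\ \varepsilon/(2H)\}$ and $r=\varepsilon h/(4K+4)$. Then $\|Dw\|\le K+2\varepsilon$ on $N(2h)$.

The field $w$ is $(K+2\varepsilon)$-Lipschitz on $N(r)$. Indeed, if $y,y'\in N(r)$ and $|y-y'|\le h$, the segment between them lies in $N(2h)$. If $|y-y'|>h$, pass through the nearest neurons and use (1):
$$|w(y)-w(y')|\le K(|y-y'|+2r)+2r(K+2)\le(K+\varepsilon)|y-y'| .$$

Kirszbraun's theorem (1934) states that a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Extend $w|_{N(r)}$ in this way, and convolve the extension with $\varphi_\tau=\tau^{-D}\varphi(\cdot/\tau)$. The resulting field $g$ satisfies $[g]_1\le K+2\varepsilon$, and $|g-w|\le(K+2)\tau$ on $N(r)$.

The cutoff $\zeta=\mathbf 1_{N(r/2)}*\varphi_{r/4}$ takes values in $[0,1]$, equals $1$ at the neurons, and is supported inside $N(r)$. Its derivatives through order $k$ are uniformly bounded. Put $v=g+\zeta(w-g)$. Then $v(x_i)=U_i(X)$ and
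$$Dv=(1-\zeta)Dg+\zeta Dw+(w-g)\otimes\nabla\zeta .$$
Choose $\tau$, depending only on the uniform constants, so that the last term has norm at most $\varepsilon$. Then $[v]_1\le K+3\varepsilon$, and the derivatives of $v$ of orders $2,\dots,k$ are uniformly bounded.

Finally, suppose $\eta[v]_1<1$. For each $t\in[0,1]$, the map $\mathrm{id}+t\eta v$ is bijective by the contraction principle, and its inverse is $C^k$ by the inverse function theorem. This family is the required isotopy. The bi-Lipschitz bounds follow from the triangle inequality. ∎

### A.7 Proof of Proposition 1

Identify $\mathbb R^2$ with $\mathbb C$, and take the $x_l$ to be the $n$-th roots of unity. Fix a smooth, compactly supported $g:\mathbb C\to\mathbb C$ with $|g|\le1$ and $g(z)=z/|z|$ near the unit circle. Put
$$L(Y)=a\,\operatorname{Im}\frac{\prod_lg(y_l)}{\prod_lx_l},\qquad a=n^{-(k+1)/2}.$$
This loss is symmetric, and $[L]_j\le Ca$ for $j\le k+1$. Any displacement $(h_l)_l$ of Euclidean norm one has $\sum_l|h_l|\le\sqrt n$. So the operator norm of $D^jL$ is at most $Can^{j/2}\le C$.

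Near $X$, we have $L=a\sin\big(\sum_l\arg(y_l/x_l)\big)$. Hence $\nabla_lL(X)$ is $a$ times the counterclockwise unit tangent at $x_l$.

Let $\Psi$ be as in the statement, and let $Q$ be its degree-$k$ Taylor polynomial at the origin. Put
$$f(\theta)=\frac{d}{d\theta}(\Psi-Q)(e^{\mathrm i\theta}).$$
Taylor's theorem gives $|f^{(k)}|\le C[\Psi]_{k+1}$. The Fourier coefficients therefore satisfy $\hat f(0)=0$ and $|\hat f(m)|\le C[\Psi]_{k+1}|m|^{-k}$ for $m\ne0$.

The angular derivative of $Q$ is a trigonometric polynomial of degree at most $k<n$ with no constant term. Its average over the roots of unity is zero, so the average of $f$ over them is $a$. Since $k\ge2$, the Fourier series of $f$ converges absolutely, and
$$a=\sum_{m\ne0}\hat f(mn)\le C[\Psi]_{k+1}\,n^{-k}.$$
Thus $[\Psi]_{k+1}\ge c\,n^{(k-1)/2}$. ∎
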